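# Shared-Memory Parallel Maximal Clique Enumeration with Worst-Case Optimal Work for Every Degeneracy and Doubly Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal Clique Enumeration (MCE) is usually applied to sparse graphs, whose number of maximal cliques is governed by the degeneracy. We give a deterministic algorithm that lists the maximal cliques of an $n$-vertex graph of degeneracy $d$ with $O((n-d)3^{d/3})$ work and $O(\log\log n)$ depth, in the work-depth model of the CRCW PRAM. Each clique is reported as a record of two machine words, and writing out its vertices multiplies the work by $O(d)$. In both forms the work is worst-case optimal. This improves the $O(3^{n/3})$ work and $O(M\log n)$ depth of Das, Sanei-Mehri and Tirthapura, where $M$ is the size of a largest clique. It also improves the later bounds of Besta et al. A second deterministic algorithm lists all $\mu$ maximal cliques with $\mathrm{poly}(d)\cdot\mu$ work and $O(\log^6(n\mu))$ depth.

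## 1 Introduction

A clique of a graph is a set of pairwise adjacent vertices, and it is maximal if no vertex can be added to it. MCE asks for all maximal cliques. It is a basic step in finding communities in social networks and complexes in protein networks.

The output can be large. A graph on $n$ vertices can have $3^{n/3}$ maximal cliques [20], and the algorithm of Tomita, Tanaka and Takahashi [22] matches this bound when its output is written in compressed form. Sparse graphs have far fewer. The *degeneracy* $d$ is the least number such that every nonempty subgraph has a vertex of degree at most $d$. Eppstein, Löffler and Strash [10] showed that the largest possible number of maximal cliques is then $\Theta((n-d)3^{d/3})$, and they listed them in $O(d(n-d)3^{d/3})$ time.

Das, Sanei-Mehri and Tirthapura [9] parallelized the algorithm of [22] with $O(3^{n/3})$ work and $O(M\log n)$ depth. Their work bound does not benefit from sparsity. The natural remedy is to process the vertices in a degeneracy order, but even computing the degeneracy is P-complete [1]. Besta et al. [4] use an approximate order, at the price of more than doubling the exponent. Both algorithms grow a clique one vertex at a time, so their depth increases with the clique size.

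### 1.1 Our Contributions

All our bounds are deterministic. They hold in the CRCW work-depth model of Section 3, which allows words of $\Theta(\log n+d)$ bits and directly addressed tables. Neither algorithm is told $d$.

**Worst-Case Optimal Parallel Algorithm:** `ParSparse` has $O((n-d)3^{d/3})$ work and $O(\log\log n)$ depth (Theorem 2). It reports a clique as a pointer to a stored sub-problem together with a bit mask. Since $(n-d)3^{d/3}\le 3^{n/3}$, the work bound is never worse than that of [9]. For this form of output it also saves a factor $d$ over the sequential bound of [10]. With explicit output it matches that bound.

**Output-Sensitive Parallel Algorithm:** `ParWalk` has $\mathrm{poly}(d)\cdot\mu$ work and $O(\log^6(n\mu))$ depth, where $\mu$ is the number of maximal cliques (Theorem 3).

| Algorithm | Work | Depth |
|---|---|---|
| Das et al. [9] | $O(3^{n/3})$ | $O(M\log n)$ |
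| Besta et al. [4] | $O(dm\,3^{(2+\delta)d/3})$ | $O(\log^2 n+d\log n)$ |
| `ParSparse` | $O((n-d)3^{d/3})$ | $O(\log\log n)$ |
| Dahlhaus and Karpinski [8] | $O(\mu^6n^2\log^3(n\mu))$ | $O(\log^3(n\mu))$ |
| `ParWalk` | $\mathrm{poly}(d)\cdot\mu$ | $O(\log^6(n\mu))$ |

*Table 1. Parallel MCE on graphs with $m$ edges, for any fixed $\delta>0$. The cost of writing out the vertices of the cliques is excluded.*

**Techniques:** `ParSparse` never computes a degeneracy order. It splits the input into sub-problems on at most $(1+\varepsilon)d$ vertices, using orders that are easy to compute. We show that these sub-problems have only $O((n-d)3^{d/3})$ solutions in total. The solutions of each sub-problem are described by Cartesian products of lists, and this description is exponentially smaller than $3^{d/3}$. The gap pays for all the overhead of parallelization. The products are expanded only in the last steps, at constant cost per element.

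These results are theoretical. The constants in `ParSparse` are very large, both algorithms may use memory exponential in $d$, and we report no experiments.

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 present the two algorithms, and Section 6 lists open questions.

## 2 Related Work

**Sequential MCE:** The algorithms of [22] and [10] refine the backtracking search of Bron and Kerbosch [5]. Wang, Yu and Long [24] obtain a bound in terms of a truss parameter, which is incomparable with Theorem 2. They also construct the cliques of very dense sub-problems directly. Hou and Zhao [14] treat graphs with an excluded minor or immersion by peeling to small sub-problems, and their bounds are optimal up to subexponential factors.

Output-sensitive algorithms go back to Tsukiyama et al. [23] and Johnson et al. [15], whose way of deriving one maximal clique from another we use in Sections 4.3 and 5. Manoussakis [18] achieved $\mathrm{poly}(d)$ time per clique, and recently $\mathrm{poly}(d)$ delay [19]. He rejects a locally maximal clique when it is a suffix of another. Lemma 2(c) extends that test to nested splits with unrelated orders.

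**Parallel MCE:** The closest results are those in Table 1. Dahlhaus and Karpinski [8] reach depth polylogarithmic in $n\mu$ with $O(\mu^6n^2)$ processors. `ParWalk` makes the work linear in $\mu$, with a larger power of the logarithm in the depth. Per-vertex sub-problems under a degree order appear in [9], and the inequality we use to analyze them is due to Chiba and Nishizeki [6]. Peeling vertices in batches is a standard way to approximate a degeneracy order [3, 4].

## 3 Preliminaries

The input is a simple graph $G=(V,E)$ with $n$ vertices and $m\ge1$ edges, given by adjacency arrays. We write $\Gamma(u)$ for the neighborhood of $u$, and $\Gamma(X)$ for the set of vertices adjacent to all of $X$. The set of maximal cliques of a graph $F$ is $\mathcal C(F)$, and $\mu(F)=|\mathcal C(F)|$. The graph with no vertices has the single maximal clique $\emptyset$. Passing to an induced subgraph cannot increase $\mu$, because distinct maximal cliques of the subgraph extend to distinct maximal cliques.

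Logarithms are binary. We fix
$$\beta=\tfrac13\log 3=0.5283\ldots,\qquad \varepsilon=10^{-4},\qquad \eta=\varepsilon/10 .$$
Every $p$-vertex graph $F$ has $\mu(F)\le 3^{p/3}=2^{\beta p}$ [20]. The notation $O^*(\cdot)$ hides a factor $2^{O(\log^2(2d))}$.

**Degeneracy:** Every subgraph of $G$ has a *degeneracy order*, in which each vertex has at most $d$ later neighbors. We use three consequences.

- **(D1)** An $s$-vertex subgraph has at most $ds$ edges, and at most $(s+1)(2d)^j$ cliques of size at most $j$.
- **(D2)** For a subgraph with $s\ge1$ vertices, there are at most $\min\{s,n-d\}$ sets of size at most $d+1$ such that each of its cliques lies in one of them. Take the last $d+1$ vertices as one set, and every other vertex together with its later neighbors.
- **(D3)** $\sum_{uv\in E}\min\{\deg u,\deg v\}\le 2dm$ (cf. [6]). To see this, bound each term by the degree of the earlier endpoint.

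**Parallel Cost Model:** Like [9], we measure work and depth on a CRCW PRAM. An arbitrary writer wins a write conflict. A parallel loop has the total work of its iterations, and depth one more than its deepest iteration. As usual in this model, allocating processors and arrays is left to a scheduler. Charging for deterministic allocation would multiply the depth by $O(\log\log W)$, where $W$ is the work [13].

Words have $\Theta(\log n+d)$ bits, as is needed to address a worst-case output, and support the usual arithmetic and shifts. Memory is initially zero, and only accessed cells are charged. A *table* indexed by pairs of words can therefore be addressed directly. In particular, an adjacency table is built with $O(n+m)$ work and constant depth. All addresses are at most $n^{O(1)}2^{O(d)}$.

An AND or OR takes linear work and constant depth. Hence a condition with a constant number of quantifiers over $p$ vertices can be tested with $\mathrm{poly}(p)$ work and constant depth. Lists are arrays that may contain empty cells, and we *compact* them by the following result.

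**Theorem 1** (Goldberg and Zwick [12]; for (b) see also [17, Proposition 2.5]). *The $k$ nonempty cells of an array of length $N$ can be moved deterministically into an array of length between $k$ and $2k$*

*(a) with $O(N)$ work and $O(\log\log N)$ depth, or*

*(b) with $O(N^{1+\eta})$ work and $O(1)$ depth.*

For short arrays we can afford exact counting by a standard brute-force method.

**Lemma 1.** *Given $p$ bits, their prefix sums and the integer with these binary digits can be computed with $O(2^{\eta p})$ work and $O(1)$ depth.*

*Proof.* Form groups of $\lceil\sqrt p\,\rceil$ bits. In each group, try all possible sequences of partial sums in parallel and check consecutive differences. Then do the same with the group totals. This takes $2^{O(\sqrt p\log(2p))}$ work. For the integer, cut the bits into $O(1)$ pieces of length at most $\lceil\eta p/2\rceil$, try every value of each piece, and add the shifted values. ∎

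## 4 A Worst-Case Optimal Parallel MCE Algorithm

We first prove two facts about splitting MCE into sub-problems along arbitrary orders. We then construct the sub-problems (`ParSplit`), describe their solutions concisely (`ParRect`), and discard the solutions that are not maximal in $G$ (`ParSparse`).

### 4.1 Splitting Trees

A *node* is a pair $\pi=(K_\pi,P_\pi)$, where the *head* $K_\pi$ is a clique and $P_\pi\subseteq\Gamma(K_\pi)$. Its *scope* is $S_\pi=K_\pi\cup P_\pi$. To *split* a node $(K,P)$ with $P\neq\emptyset$ along a total order $\prec$ of $P$ is to create, for each $u\in P$, the child
$$\bigl(K\cup\{u\},\ \{w\in P\cap\Gamma(u):u\prec w\}\bigr).$$
A *splitting tree* is obtained from the root $(\emptyset,V)$ by such splits. Each split may use its own order. The level of a node equals the size of its head.

A clique $C$ *fits* $\pi$ if $K_\pi\subseteq C\subseteq S_\pi$. It is *maximal at* $\pi$ if, in addition, $C\setminus K_\pi\in\mathcal C(G[P_\pi])$. The *candidates* of a leaf are the cliques that are maximal at it.

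**Lemma 2.** *The following hold in every splitting tree.*

*(a) The nodes that a clique fits form a path from the root. Hence a clique fits at most one leaf, and distinct nodes have distinct heads.*

*(b) A clique that is maximal at a node is a candidate of a leaf in its subtree. In particular, every maximal clique of $G$ is a candidate.*

*(c) A candidate $C$ is not maximal in $G$ if and only if $C=C'\setminus\{x\}$ for some leaf $\sigma$, some candidate $C'$ of $\sigma$, and some $x\in K_\sigma$.*

*Proof.* A clique that fits a child also fits its parent. Suppose that $C$ fits a split node $(K,P)$. If $C=K$, it fits no child. Otherwise it fits exactly one child, that of the first vertex of $C\setminus K$. Since every head fits its own node, (a) follows.

If $C$ is maximal at a split node $(K,P)$, then $C\ne K$ because $P\neq\emptyset$. So $C$ fits a child, and it is maximal there too. This gives (b).

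The "if" part of (c) is immediate. For the converse, let $C$ be a candidate of $\pi$ with $\Gamma(C)\neq\emptyset$. Let $\tau$ be the deepest node on the path from the root to $\pi$ for which $P_\tau\cap\Gamma(C)\neq\emptyset$. Then $\tau\ne\pi$. In the order used at $\tau$, let $x$ be the last vertex of $P_\tau\cap\Gamma(C)$, and let $u$ be the first vertex of $C\setminus K_\tau$.

We have $x\prec u$, since otherwise $x$ would survive into the next node of the path. Thus $C\cup\{x\}$ fits the child of $\tau$ created for $x$. It is maximal there by the choice of $x$. By (b) it is a candidate of a leaf in the subtree of that child, and the head of this leaf contains $x$. ∎

The next lemma allows us to use a degeneracy order in the analysis without using one in the algorithm.

**Lemma 3.** *For every splitting tree and every $Q\subseteq V$, the leaves at level $\ell$ have in total at most $3^{\ell}\,3^{|Q|/3}$ candidates contained in $Q$.*

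*Proof.* Consider such a leaf with a candidate inside $Q$. Let $u_1,\dots,u_\ell\in Q$ be the vertices added to the head along its path, and let $V=P_0,P_1,\dots,P_\ell$ be the corresponding sets. Let $i_j\ge1$ be the position of $u_j$ within $Q\cap P_{j-1}$, in the order used for that split.

By induction on $j$, the sequence $(i_1,\dots,i_\ell)$ determines the leaf. Moreover, $|Q\cap P_j|\le|Q\cap P_{j-1}|-i_j$. Removing the head from a candidate inside $Q$ leaves a maximal clique of $G[Q\cap P_\ell]$. By the Moon–Moser bound, the total is at most
$$\sum_{i_1,\dots,i_\ell\ge1}3^{(|Q|-i_1-\dots-i_\ell)/3}=\frac{3^{|Q|/3}}{(3^{1/3}-1)^{\ell}}\le 3^\ell\,3^{|Q|/3}.\qquad∎$$

### 4.2 Algorithm `ParSplit`

We use two kinds of split for a node $(K,P)$. Ties are always broken by vertex identifier. An order is represented by keys, so no sorting is needed.

*Degree Split:* For each $u\in P$, compute the list $P\cap\Gamma(u)$ and compact it. Order the vertices by increasing length of the resulting arrays. Then compute and compact the lists of the children.

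*Peeling Split:* Let $b=\lceil\varepsilon|P|/8\rceil$. Starting from $G[P]$, repeatedly delete at once the $b$ vertices of least degree in the remaining graph, or all vertices if fewer remain. Order the vertices by their round of deletion.

> **Algorithm 1: `ParSplit`$(G)$**
>
> 1. Split the root in order of increasing degree. Let $(\{v\},P_v)$ be the child of $v$. Compact $P_v$ into an array, and let $\tilde s_v$ be its length.
> 2. Let $a=\lceil m/n\rceil$. For each $v$, let $k_v$ be the least integer $k\ge1$ with $\tilde s_v\le a\,2^{2^k}$.
> 3. For each $v$ in parallel, repeat $k_v$ times: apply a degree split to all current leaves with $P\neq\emptyset$ in the subtree of $v$.
> 4. Apply a peeling split to all current leaves with $P\neq\emptyset$.

Step 1 and the first round of Step 3 use Theorem 1(a). The later rounds use Theorem 1(b). Step 4 uses Lemma 1 to obtain exact degrees and ranks, and to number the vertices of each $P_\pi$ consecutively from zero. Children are recorded in a table indexed by parent and vertex.

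Write $s_v=|P_v|$, so that $s_v\le\deg v$ and $s_v\le\tilde s_v\le2s_v$. Note that $1\le a\le d$. By (D3), $\sum_v s_v\deg v\le2dm$, and therefore
$$\sum_v(s_v+1)^2\le\sum_v(s_v+1)(\deg v+1)=O(d^2n).\tag{1}$$
The minimality of $k_v$ gives
$$s_v>a\,2^{2^{k_v-1}-1}\qquad\text{whenever }k_v\ge2.\tag{2}$$
In particular $2^{4k_v^2}=O(s_v+1)$. Since $4k\log(4d)\le4k^2+\log^2(4d)$, we get
$$(4d)^{4k_v}=O^*(s_v+1).\tag{3}$$

**Lemma 4.** *`ParSplit` has $O^*(n2^{2\varepsilon d})$ work and $O(\log\log n)$ depth. Its tree has $O^*(n)$ nodes and height $O(\log\log n)$, and every leaf satisfies $|P_\pi|\le(1+\varepsilon)d$.*

*Proof.* We start with the sizes. Suppose that a degree split of $(K,P)$ creates, for a vertex $u$, a child with set $P'$. The array of $u$ has length at least $|P'|$, and hence so does the array of each $w\in P'$. Each such $w$ therefore has degree at least $|P'|/2$ in $G[P]$. By (D1), $|P'|^2/2\le 2d|P|$, that is,
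$$\frac{|P'|}{4d}\le\sqrt{\frac{|P|}{4d}}.\tag{4}$$
As $s_v\le d\,2^{2^{k_v}}$, every leaf has $|P|\le8d$ after Step 3.

In any round of a peeling split, the first $b$ vertices of a degeneracy order of the remaining graph have degree at most $d+b-1$. The same bound then holds for the $b$ vertices of least degree. So each child has $|P'|\le d+b-1\le(1+\varepsilon)d$.

Next we bound the work. The subtree of $v$ reaches level at most $k_v+2$. With $v$ removed, its heads are distinct cliques of $G[P_v]$. By (D1) and (3), its number of nodes is
$$N_v\le(s_v+1)(2d)^{k_v+1}=O^*\bigl((s_v+1)^{5/4}\bigr).\tag{5}$$
By (1), the tree has $O^*(n)$ nodes. Storing their heads costs $O(d)$ each.

Steps 1 and 2 take $O(n+m)$ work. The first round of Step 3 takes $O(s_v^2)$ work for $v$. In the later rounds, (4) gives $|P|\le\sqrt{4ds_v}$. A split then costs $O(|P|^{2+\eta})$, which is $O((ds_v)^{3/4})$ per child. By (5) these rounds cost $O^*((s_v+1)^2)$ for $v$, and by (1) they cost $O^*(n)$ overall. Step 4 applies Lemma 1 a total of $\mathrm{poly}(d)$ times per node, to arrays of length at most $16d$. This costs $O^*(n2^{16\eta d})$.

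Finally we bound the depth. Steps 1 and 2 and the first round of Step 3 have depth $O(\log\log n)$. There are $O(\log\log n)$ further rounds, each of constant depth. Step 4 has at most $8/\varepsilon$ rounds of constant depth. ∎

Lemma 3 loses a constant factor at each level. This is harmless because deep leaves involve only vertices of very high degree, and there are few such vertices.

**Lemma 5.** *The tree of `ParSplit` satisfies*
$$\sum_{\text{leaves }\sigma}|K_\sigma|\cdot\mu(G[P_\sigma])=O\bigl((n-d)3^{d/3}\bigr).$$

*Proof.* Let $V_k$ be the union of the sets $\{v\}\cup P_v$ with $k_v=k$. Every vertex of $\{v\}\cup P_v$ has degree at least $s_v$. The degrees sum to $2m\le2an$, so (2) gives $|V_k|\le4n2^{-2^{k-1}}$ for $k\ge 2$. This bound is trivial for $k=1$.

If $k_v=k$, the candidates in the subtree of $v$ are cliques of $G[V_k]$, and their leaves have level at most $k+2$. Apply (D2) to $G[V_k]$, and then Lemma 3 to each resulting set and each level. All $v$ with $k_v=k$ together contribute at most
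$$(k+2)\,3^{k+3}\,3^{(d+1)/3}\min\bigl\{n-d,\ 4n2^{-2^{k-1}}\bigr\}.$$
If $d\le n/2$, the sum over $k$ is $O(n3^{d/3})$, which suffices.

Suppose that $d>n/2$. Since $G$ has a subgraph of minimum degree $d$, we have $m>n^2/8$ and $a>n/8$. Then $\tilde s_v\le2n<16a$, so only $k\le2$ occurs, and the bound follows again. ∎

To apply Lemma 2(c), a leaf must find the leaves whose candidates it might eliminate. Call $(\sigma,\pi)$ a *link* if $\sigma$ is a leaf, $\pi$ is a node other than the root, and $K_\pi\subseteq S_\sigma$.

**Lemma 6.** *There are $O^*(n)$ links, and they can be generated with $O^*(n)$ work and $O(\log\log n)$ depth.*

*Proof.* By Lemma 4, $|S_\sigma|\le(d+1)+(1+\varepsilon)d\le4d$. So a leaf is linked to at most $2(4d)^\ell$ nodes of level at most $\ell$. Let $\sigma$ lie in the subtree of $w$, and $\pi$ in the subtree of $v$.

If $k_v\le k_w$, charge the link to $w$. By (5) and (3), $w$ receives at most $N_w\cdot2(4d)^{k_w+2}=O^*((s_w+1)^2)$ such charges.

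If $k_v>k_w$, charge the link to $v$. Since $v\in S_\sigma$, the set $K_\sigma\setminus\{v\}$ is a clique of $G[\Gamma(v)]$, of size at most $k_w+2\le k_v+1$. A leaf is determined by its head, so (D1) leaves at most $2(\deg v+1)(2d)^{k_v+1}$ choices for $\sigma$. Each admits at most $2(4d)^{k_v+2}$ choices for $\pi$. By (3), $v$ receives $O^*((\deg v+1)(s_v+1))$ such charges.

Now (1) bounds the total. To generate the links of $\sigma$, descend from the root. At each node reached, look up in parallel the children for all $u\in S_\sigma$. This costs $O(d)$ work per leaf and per link, and constant depth per level. ∎

### 4.3 Algorithm `ParRect`

In this subsection $F$ is a graph on $p$ vertices, neighborhoods refer to $F$, and sets are stored as arrays of $p$ bits.

A *description* of $F$ consists of a partition $V(F)=U_1\cup U_2$ and a collection of *rectangles* $(\mathcal A,\mathcal B)$. Here $\mathcal A$ is a list of subsets of $U_1$, and $\mathcal B$ is a list of subsets of $U_2$. We require that the unions $A\cup B$ with $A\in\mathcal A$ and $B\in\mathcal B$, taken over all rectangles, are exactly the maximal cliques of $F$, each occurring once.

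Call $R\subseteq V(F)$ a *remainder* if the complement of $F-R$ is a disjoint union of zero or more triangles. A graph with nearly $3^{p/3}$ maximal cliques has a small remainder. This was proved by Kahn and Park [16] and made sharp by Palmer and Patkós [21]. We include a short proof of the form we need.

**Lemma 7** ([21]). *If a smallest remainder has $r$ vertices, then $\mu(F)\le2^{\beta p-r/36}$.*

*Proof.* Let $H$ be the complement of $F$. Let $t$ be the largest number of triangles in an induced subgraph of $H$ that is a disjoint union of triangles, so $r=p-3t$. Put $\lambda=3/2^{3/2}>1$. We show by induction on $p$ that $H$ has at most $2^{p/2}\lambda^t$ maximal independent sets. This suffices, because $2^{p/2}\lambda^t=2^{\beta p-(\beta-1/2)r}$ and $\beta-1/2>1/36$.

The case $p=0$ is clear. Let $v$ have minimum degree $j$ in $H$. A maximal independent set contains some $u$ in the closed neighborhood $N_H[v]$, and the rest of it is a maximal independent set of $H-N_H[u]$. Deleting vertices does not increase $t$. If $j\neq2$, the claim follows from $(j+1)2^{-(j+1)/2}\le1$.

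Let $j=2$, and let $y,z$ be the neighbors of $v$.

- If $y$ or $z$ has degree at least $3$, use $2\cdot2^{-3/2}+2^{-2}<1$.
- If both have degree $2$ and are nonadjacent, count the sets containing $v$, those containing $y$, and those containing $z$ but not $y$. The last branch deletes four vertices, so the same inequality applies.
- Otherwise $\{v,y,z\}$ is a triangle component. Deleting it lowers $t$ by one, and $3\cdot2^{-3/2}/\lambda=1$. ∎

> **Algorithm 2: `ParRect`$(F)$**
>
> 1. Search for a remainder $R$ with $|R|\le p/100$.
> 2. If there is one, divide the triangles into two halves, and group the cliques of each half by their common neighbors in $R$.
> 3. Otherwise, list $\mathcal C(F)$ by inserting $\lceil\varepsilon p\rceil$ vertices at a time.

**Lemma 8.** *`ParRect` computes a description of $F$ with $O(2^{(\beta-\varepsilon)p})$ work and $O(1)$ depth. The total length of its arrays obeys the same bound as the work.*

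*Proof.* We give the details of each step.

*Step 1.* Cut $V(F)$ into four blocks of size at most $\lceil p/4\rceil$. In each block, list the subsets of size at most $p/100$ and compact the list. The binary entropy of $0.04$ is below $1/4$, so each list has length $O(2^{p/16})$. Try all $O(2^{p/4})$ unions $R$ of one set from each list. Check that $|R|\le p/100$, and that each vertex of $F-R$ has exactly two non-neighbors in $F-R$, which are nonadjacent to each other. A concurrent write selects one successful $R$. By Lemma 1 and Theorem 1(b), the work is $O(2^{0.3p})$ and the depth is constant.

*Step 2.* The graph $F-R$ is complete multipartite, with $t\le p/3$ parts of size three. Number the parts by Lemma 1. Let $W_1$ be the union of the first $\lceil t/2\rceil$ parts, and $W_2$ the union of the others. Each $F[W_i]$ has at most $4^{\lceil t/2\rceil}=O(2^{p/3})$ cliques, which are indexed directly by base-four numbers. Put $U_1=R\cup W_1$ and $U_2=W_2$.

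For a clique $Z\subseteq R$ and a set $Y\subseteq R$, define
$$\mathcal L_i(Z,Y)=\{L\in\mathcal C(F[W_i\cap\Gamma(Z)]):\ R\cap\Gamma(Z\cup L)=Y\}.$$
All edges between $W_1$ and $W_2$ are present. Hence, for $L_i\subseteq W_i$, the set $Z\cup L_1\cup L_2$ is a maximal clique exactly when both of the following hold:

- each $L_i$ is a maximal clique of $F[W_i\cap\Gamma(Z)]$;
- no vertex of $R$ lies in both $\Gamma(Z\cup L_1)$ and $\Gamma(Z\cup L_2)$.

So the rectangles
$$\bigl(\{Z\cup L:L\in\mathcal L_1(Z,Y_1)\},\ \mathcal L_2(Z,Y_2)\bigr),$$
over all cliques $Z\subseteq R$ and all disjoint $Y_1,Y_2\subseteq R$, form a description. There are at most $8^{p/100}$ of them. Each list is found by testing all cliques of $F[W_i]$ in parallel. The work is $O(2^{0.4p})$ and the depth is constant.

*Step 3.* Here Lemma 7 gives $\mu(F)\le2^{(\beta-1/3600)p}\le2^{(\beta-2.7\varepsilon)p}$, and the same bound holds for all induced subgraphs. Cut $V(F)$ into at most $1/\varepsilon$ blocks of size at most $\lceil\varepsilon p\rceil$. Let $X$ be the union of the blocks inserted so far, and let $D$ be the next block. We keep a compacted list of $\mathcal C(F[X])$, initially $\{\emptyset\}$, and update it by a block version of the step in [15, 23].

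The *greedy completion* of a clique $T\subseteq X$ is obtained by scanning $X$ in increasing order and adding each vertex that keeps the set a clique. A clique $J$ with $T\subseteq J\subseteq X$ is this completion exactly when every vertex of $X\setminus J$ has a non-neighbor in $T$ or a smaller non-neighbor in $J$. This condition is testable in constant depth.

For all $J\in\mathcal C(F[X])$ and all $Z\subseteq D$, form $I=Z\cup(J\cap\Gamma(Z))$. Keep $I$ if it is a maximal clique of $F[X\cup D]$ and $J$ is the greedy completion of $I\cap X$. Then compact the list.

A maximal clique $I$ of $F[X\cup D]$ can be kept for only one pair, the one in which $Z=I\cap D$ and $J$ is the greedy completion of $I\cap X$. For this pair, $Z\cup(J\cap\Gamma(Z))$ is a clique containing $I$, so it equals $I$. Thus $I$ is kept exactly once.

A round examines $O(2^{(\beta-1.7\varepsilon)p})$ pairs. The tests and Theorem 1(b) multiply this by at most $\mathrm{poly}(p)\,2^{\eta p}$. There are constantly many rounds, each of constant depth. The description is the single rectangle $(\mathcal C(F),\{\emptyset\})$, with $U_2=\emptyset$. ∎

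### 4.4 Algorithm `ParSparse`

We cannot afford to read all the vertices of each candidate. Instead, we apply Lemma 2(c) to whole rectangles.

For a leaf $\pi$ and a set $X\subseteq V$, let $c_\pi(X)$ be the integer whose binary digits indicate $X\cap P_\pi$. This *code* is additive on disjoint sets, and it is injective on the cliques that fit $\pi$. So the two-word *record* $(\pi,c_\pi(C))$ identifies such a clique $C$.

Let $(\sigma,\pi)$ be a link between two leaves, and let $x\in K_\sigma$. Let $C'=K_\sigma\cup A\cup B$ be a candidate from a rectangle of $G[P_\sigma]$. The sets $K_\sigma,U_1,U_2$ partition $S_\sigma$, and $K_\pi\subseteq S_\sigma$. Therefore $C'\setminus\{x\}$ fits $\pi$ if and only if
$$K_\pi\cap K_\sigma\subseteq K_\sigma\setminus\{x\}\subseteq S_\pi,\qquad K_\pi\cap U_1\subseteq A\subseteq S_\pi,\qquad K_\pi\cap U_2\subseteq B\subseteq S_\pi.\tag{6}$$
None of these conditions involves both $A$ and $B$, so the two lists can be filtered separately.

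> **Algorithm 3: `ParSparse`$(G)$**
>
> 1. Run `ParSplit`$(G)$. Run `ParRect`$(G[P_\sigma])$ for all leaves $\sigma$ in parallel.
> 2. In parallel, take every link $(\sigma,\pi)$ between leaves, every $x\in K_\sigma$ satisfying the first condition of (6), and every rectangle $(\mathcal A,\mathcal B)$ of $\sigma$.
>    - (a) Copy the sets of $\mathcal A$ and $\mathcal B$ that satisfy (6) into two compacted lists. Compute the codes $c_\pi$ of these sets and of $K_\sigma\setminus\{x\}$.
>    - (b) For all pairs $A,B$ from these lists, mark the table cell $\bigl(\pi,\ c_\pi(K_\sigma\setminus\{x\})+c_\pi(A)+c_\pi(B)\bigr)$.
> 3. In parallel, take every leaf $\pi$ and every rectangle $(\mathcal A,\mathcal B)$ of $\pi$.
>    - (a) Compact both lists and compute the codes $c_\pi$ of their sets.
>    - (b) For all pairs $A,B$, output the record $(\pi,c_\pi(A)+c_\pi(B))$ if its cell is unmarked.

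**Theorem 2.** *In the model of Section 3, `ParSparse` outputs exactly one record for each maximal clique of $G$ and no other records. It has $O((n-d)3^{d/3})$ work and $O(\log\log n)$ depth. The cliques can be written as lists of vertices with $O(d(n-d)3^{d/3})$ work and the same depth.*

*Proof.* We first show correctness. Step 3 examines each candidate once. By Lemma 2(a) and (b), each maximal clique of $G$ is a candidate of exactly one leaf. It remains to show that the cell of a candidate $C$ of $\pi$ is marked if and only if $C$ is not maximal in $G$.

If the cell is marked, then some set $C'\setminus\{x\}$ from Step 2 fits $\pi$ and has the same code as $C$. It therefore equals $C$, so $C$ is not maximal. Conversely, if $C$ is not maximal, take $\sigma$, $C'$ and $x$ from Lemma 2(c). Since $K_\pi\subseteq C\subseteq S_\sigma$, the pair $(\sigma,\pi)$ is a link. Conditions (6) hold, so the cell is marked.

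Next we bound the work outside Steps 2(b) and 3(b). By Lemmas 4 and 8, the cost and the size of each description are
$$O\bigl(2^{(\beta-\varepsilon)(1+\varepsilon)d}\bigr)=O\bigl(2^{(\beta-0.47\varepsilon)d}\bigr).$$
Compaction by Theorem 1(b) and coding by Lemma 1 each multiply this by at most $O^*(2^{0.11\varepsilon d})$. There are $O^*(n)$ leaves and links, and at most $d+1$ choices of $x$. Together with Lemmas 4 and 6, this part of the work is
$$O^*\bigl(n\,2^{(\beta-\varepsilon/4)d}\bigr).$$
This is $O((n-d)3^{d/3})$, because $n\le(d+1)(n-d)$ and $(d+1)\,2^{O(\log^2(2d))}\,2^{-\varepsilon d/4}$ is bounded.

Steps 2(b) and 3(b) do constant work for each pair of cells of the two compacted lists. At least a quarter of these pairs consist of two nonempty cells. Step 3(b) therefore costs $O(1)$ per candidate. In Step 2(b), a candidate $C'$ of $\sigma$ and a vertex $x\in K_\sigma$ are handled only for a leaf that $C'\setminus\{x\}$ fits. By Lemma 2(a) there is at most one such leaf. So both steps cost $O(\sum_\sigma|K_\sigma|\,\mu(G[P_\sigma]))$, which is $O((n-d)3^{d/3})$ by Lemma 5.

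Building the tree and generating the links take depth $O(\log\log n)$. Everything else has constant depth. Finally, a record is expanded by copying $K_\pi$ and testing one bit for each vertex of $P_\pi$. This takes $O(d)$ work and constant depth. ∎

**Corollary 1.** *Let $W=(n-d)3^{d/3}$. In the same model, `ParSparse` outputs all records in time $O(W/q+\log\log n)$ on $q$ processors. For $q=O(W/\log\log n)$, this is worst-case optimal over the $n$-vertex graphs of degeneracy at most $d$.*

*Proof.* The time follows from Theorem 2 and Brent's scheduling principle. It also covers any smaller degeneracy $d'$, since $(n-d')3^{d'/3}=O(W)$.

For the lower bound we use the construction of [10]. Join an independent set of $n-d$ vertices to a Moon–Moser graph on $d$ vertices. The result has degeneracy at most $d$ and $\Omega(W)$ maximal cliques. Each has $\Omega(d)$ vertices, so the work for explicit output is optimal as well. ∎

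## 5 An Output-Sensitive Parallel MCE Algorithm

Many graphs have far fewer than $(n-d)3^{d/3}$ maximal cliques. For these we search the set of solutions directly.

Let $J$ be a maximal clique of a graph $F$. A *move at* a vertex $u$ replaces $J$ by some maximal clique containing $(J\cap\Gamma(u))\cup\{u\}$. Such moves underlie the algorithms of [15, 23]. We show that few of them are needed to reach any solution, however the completions are chosen. The proof uses the known fact that a large induced matching in the complement forces many maximal cliques (see [2]).

**Lemma 9.** *Let $F$ have $p$ vertices, and let $\nu=\log\mu(F)\ge1$. Under any rule for completing moves, every maximal clique $I$ can be reached from every maximal clique $J$ in $O(\nu\log^2p)$ moves.*

*Proof.* Let $D=I\setminus J$. If $D$ is empty, then $I=J$. It therefore suffices to halve $|D|$ with $O(\nu\log p)$ moves.

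Call a vertex outside $I$ *wide* if it is nonadjacent to more than $|D|/(2\nu)$ vertices of $D$. For any set of wide vertices, averaging gives a vertex of $D$ that is nonadjacent to at least a $1/(2\nu)$ fraction of them. Choosing greedily, we obtain a set $Z\subseteq D$ with $|Z|\le2\nu\ln p+1$ that contains a non-neighbor of every wide vertex.

Move at the vertices of $Z$ in turn, and let $J'$ be the result. A move at a vertex of $I$ removes no vertex of $I$, so $J'\supseteq Z\cup(I\cap J)$. Thus $J'$ contains no wide vertex, and $D'=I\setminus J'$ is a subset of $D$.

Since $J'$ is maximal, it contains a non-neighbor of each vertex of $D'$. Let $Y\subseteq J'$ be minimal with this property. For each $y\in Y$ there is then a vertex $z_y\in D'$ whose only non-neighbor in $Y$ is $y$. In particular, $y\notin I$.

Choosing one vertex from each pair $\{y,z_y\}$ gives $2^{|Y|}$ cliques, and no two of them lie in a common clique. Hence $|Y|\le\nu$. No vertex of $Y$ is wide, so $|D'|\le\nu\cdot|D|/(2\nu)=|D|/2$. ∎

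> **Algorithm 4: `ParWalk`$(G)$**
>
> 1. Repeatedly delete all vertices whose degree is at most twice the average degree of the remaining graph. Split the root in order of deletion, obtaining the leaves $(\{v\},P_v)$.
> 2. For each $v$ in parallel, find one maximal clique of $G[P_v]$. In each round, apply a move at every vertex to every known clique, add the results to the list, sort it, and remove duplicates. Stop when nothing new appears.
> 3. For each candidate $C'\ne\{v\}$ of each leaf $v$, search for $C'\setminus\{v\}$ among the candidates of the leaf of its first vertex, and mark it if present. Output the unmarked candidates.

**Theorem 3.** *In the model of Section 3, `ParWalk` lists each of the $\mu$ maximal cliques of $G$ exactly once. It has $O(d^c\mu)$ work, for an absolute constant $c$, and $O(\log^6(n\mu))$ depth.*

*Proof.* By Lemma 9, Step 2 finds all of $\mathcal C(G[P_v])$. Correctness then follows from Lemma 2.

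Put $\mu_v=\mu(G[P_v])$. Repeated use of Lemma 2(c) shows, as in [18], that each candidate is a nonempty suffix of a maximal clique of $G$. Hence $n\le\sum_v\mu_v\le(d+1)\mu$.

Each round of Step 1 deletes at least half of the remaining vertices, and each deleted vertex has degree at most $4d$ at that time. Thus $|P_v|\le4d$ and $\log\mu_v\le\min\{4d,\log\mu\}$. Rebuilding the remaining graph by prefix sums in each round gives $O(dn)$ work and $O(\log^2n)$ depth in total.

A clique is completed by finding a maximal independent set in the complement of the graph on its common neighbors. The deterministic algorithm of Goldberg and Spencer [11] does this on $p$ vertices with $\mathrm{poly}(p)$ work and $O(\log^3p)$ depth. Sorting $N$ codes takes $O(N\log N)$ work and $O(\log N)$ depth [7], and here $N\le(4d+1)\mu_v$. So one round of Step 2 has $\mathrm{poly}(d)\,\mu_v$ work and $O(\log^3(n\mu))$ depth.

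By Lemma 9 there are $O(\log(2\mu_v)\log^2(2d))$ rounds. This number is both polynomial in $d$ and $O(\log^3(n\mu))$. Step 3 uses binary search, with $\mathrm{poly}(d)$ work per candidate and $O(\log(n\mu))$ depth. Summing the work over $v$ completes the proof. ∎

## 6 Conclusion

In the CRCW work-depth model, maximal cliques can be enumerated deterministically in depth $O(\log\log n)$, with work that is worst-case optimal for every degeneracy. No degeneracy order is needed, and the depth does not depend on the clique size. At depth polylogarithmic in $n\mu$, the work can be made linear in $\mu$ up to a factor polynomial in $d$.

We leave three questions. (1) Can $O((n-d)3^{d/3})$ work be attained in depth $o(\log\log n)$ for all $d$? (2) Can Theorem 2 be attained with polynomial memory per processor? (3) Does a deterministic algorithm with $\mathrm{poly}(d)\cdot\mu$ work exist whose depth is polylogarithmic in $n$ alone?
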